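# Representing Graded Sparse Mechanisms: A Short Proof by an Extremal Member

Claude

*Autonomous unpublished manuscript*

## Abstract

In flocks, crowds and particle systems, an element responds to the others through weights that vary with the state. Kozdoba and Mannor describe such mechanisms by three axioms, and their representation theorem identifies the resulting class with the Lipschitz ball of a matching distance, the only metric with this property. We give a shorter proof of the full theorem, for every cap weight and with the same constants. The original proof establishes triangle inequalities for a cone and for partial matchings on it, and then turns an optimal matching into a path of configurations. We observe instead that the distance to a fixed configuration itself satisfies the axioms, as a computation of two slopes shows. A short induction shows that no member of the unit ball grows faster. The representation and the uniqueness follow, and both triangle inequalities become consequences. The proof uses no external result.

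## 1 Introduction

In a flock, a particle adjusts its heading to those of its neighbors (Vicsek et al., 1995). Near neighbors may count for more than distant ones, the neighborhood changes as the flock moves, and the names of the particles play no role. The update is thus a function $f(x,\mu)$ of a list $x$ of values and a list $\mu$ of weights, unchanged when the two lists are reordered together.

Kozdoba and Mannor (2026), cited below as KM, study the learning of such *graded sparse mechanisms*. Their generalization bounds rest on a representation theorem (KM, Theorem 3.2), and that theorem is the subject of this paper.

**Axioms and representation.** The class is given by three requirements. Changing one value has an effect limited by its weight, changing the weights has an effect limited by the size of the change, and relabeling has no effect. The theorem replaces these by a single Lipschitz condition. A configuration is read as a multiset of weighted values, and two configurations are compared by a cheapest partial matching. The class is exactly the Lipschitz ball of this distance, and the distance can be recovered from the class.

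**The extremal member.** In a metric space, the distance to a point is the largest 1-Lipschitz function vanishing there. KM first prove that the matching distance is a metric, and deduce that its distance functions belong to the class. We argue in the opposite order. Membership is the easier statement, because the axioms only test moves of one kind at a time, and along a change of one height the cost is piecewise affine with two slopes. Once membership is known, the triangle inequality is the Lipschitz bound of the theorem, applied to this one member.

The Lipschitz bound also has a short proof. Matching two atoms never costs more than discarding both, so partial matchings can be replaced by permutations, which a mechanism ignores. It remains to compare two lists coordinate by coordinate, and we remove their disagreements one at a time.

In summary, this paper makes two contributions. **(i)** *A short proof.* We prove both parts of the representation theorem, including the metric property, from three lemmas of a paragraph each (Theorem 3.2, Appendix A). **(ii)** *The hypotheses.* We record that only a bound on the diameter of the values and the equivariance of the heights are needed (Corollary 3.3).

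## 2 Literature

**The original proof.** The statement is due to KM, and theirs is the only earlier proof we know. We keep one idea from it: a value should be changed on the side where its height is smaller. In KM this rule organizes a path of three legs, and here it is the step of an induction. The table shows what happens to the rest of their argument.

| Task | In KM | Here |
|---|---|---|
| Triangle inequality on the cone | Three orderings of the heights and two positions of the apex (their Lemma A.7) | Not used; follows from Corollary 3.3 |
| Triangle inequality for matchings | Composition of partial matchings, with four kinds of term (their Lemma A.9(i)) | One line, after the theorem |
| Distance functions are members | From the two triangle inequalities | Two slopes |
| Members factor through the lift | Blindness at weight zero and a description of the fibers, using injectivity of the cap weight (their Lemmas A.3, A.8) | The Lipschitz bound at distance zero |
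| Members are Lipschitz | A maximal matching, a relabeling, four kinds of coordinate, and a path with two telescoping legs (their Section A.3) | One identity and one induction |

KM also prove a transport formula and a duality for the distance. These can be left out of their proof of the theorem, so we do not count them in the comparison.

**The matching distance.** KM trace the cone cost to unbalanced transport (Chizat et al., 2018), and relate the uniqueness statement to the universality theorem of Bubenik and Elchesen (2022). The distance also occurs in multi-object tracking. It is the probabilistic GOSPA metric of Xia et al. (2024, Proposition 2) at order $1$ and cutoff $2R$, with heights read as existence probabilities. Their triangle inequality, which covers all orders $p\ge1$, is proved by three cases on the heights and then three on the cardinalities.

The agreement of the partial matching form with a permutation form is known. See Xia et al. (2024, Proposition 2 and Remark 2) and, at unit heights, Müller et al. (2020, Theorem 2.1), whose Proposition 2.4(a) also gives a shortest-path form. Lemma A.1 below is this fact in the present setting. We prove it by subtracting the cost of discarding every atom, a subtraction that KM perform on one side in their Lemma B.3 in order to compute the distance.

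**Lipschitz functions.** Three standard devices appear below. Coordinatewise bounds add up to a Lipschitz bound for a weighted Hamming distance, as in the method of bounded differences (McDiarmid, 1989). An invariant Lipschitz function descends to the orbit space (see, for example, Sannai et al., 2021). Distance functions are extremal among Lipschitz functions, and Lipschitz bounds survive minima (McShane, 1934). What we add is the direct check that the matching cost satisfies the axioms, and the order of argument that this permits.

## 3 Axioms and Representation

This section recalls the setting of KM and states the theorem.

### 3.1 Axioms

**Configurations.** Let $(\mathcal V,\rho)$ be a compact metric space with more than one point, and put $R:=\frac12\operatorname{diam}\mathcal V>0$. Let $\Delta_d$ be the probability simplex. The set of *configurations* is $\mathcal C:=\mathcal V^d\times\Delta_d$, and a *mechanism* is any real function on $\mathcal C$. A permutation $\sigma$ of $[d]$ acts on a list by $(\sigma x)_i=x_{\sigma^{-1}(i)}$, and on a configuration by $\sigma(x,\mu)=(\sigma x,\sigma\mu)$.

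**Cap weights.** Fix a *cap weight*, that is, a continuous injection $w:\Delta_d\to[0,1]^d$ such that $w(\sigma\mu)=\sigma w(\mu)$ and $w(\mu)$ has the same support as $\mu$. The examples in KM are $w(\mu)=\mu$ and $w(\mu)=\mu/\max_i\mu_i$. We call $w_i(\mu)$ the *height* of coordinate $i$. When two configurations are compared, we write
$$
z=(x,\mu),\qquad z'=(y,\nu),\qquad u=w(\mu),\qquad v=w(\nu).
$$

**Definition 3.1 (The class).** For $L\ge0$, a mechanism $f$ is in $\mathcal G^w_L$ when the following hold for all values and weights.

- **(V)** $|f(x,\mu)-f(y,\mu)|\le L\,w_i(\mu)\,\rho(x_i,y_i)$ whenever $x$ and $y$ agree outside coordinate $i$.
- **(W)** $|f(x,\mu)-f(x,\nu)|\le LR\,\|w(\mu)-w(\nu)\|_1$.
- **(A)** $f(\sigma z)=f(z)$ for all permutations $\sigma$.

### 3.2 Representation

**The cost and the lift.** For values $a,b$ and heights $s,t\ge0$, put
$$
\varrho\bigl((a,s),(b,t)\bigr):=\min(s,t)\,\rho(a,b)+R\,|s-t|. \tag{1}
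$$
At $t=0$ this equals $Rs$ for every $b$. It therefore defines a cost on the *cone*, the set $\mathcal V\times[0,1]$ with all points of height zero identified to one *apex*. The *lift* of a configuration is the multiset
$$
\Phi(z):=\sum_{i:\,u_i>0}\delta_{(x_i,u_i)},
$$
and $\mathcal M_d:=\Phi(\mathcal C)$. The equivariance of $w$ gives $\Phi(\sigma z)=\Phi(z)$.

**The matching distance.** A *partial matching* of $P,Q\in\mathcal M_d$ pairs some atoms of $P$ one-to-one with atoms of $Q$, counted with multiplicity. It pays $\varrho(p,q)$ for each pair $(p,q)$, and $Rs$ for each unpaired atom of height $s$ on either side. The smallest total is $M_w(P,Q)$.

Clearly $M_w$ is symmetric and nonnegative, and $M_w(P,P)=0$. We assume nothing else about it, and call $F:\mathcal M_d\to\mathbb R$ *$L$-Lipschitz for $M_w$* when $|F(P)-F(Q)|\le L\,M_w(P,Q)$ for all $P,Q$.

**Theorem 3.2 (Representation; Kozdoba and Mannor).** *For every cap weight $w$ and every $L\ge0$:*

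*(i) The class $\mathcal G^w_L$ consists exactly of the functions $F\circ\Phi$ with $F$ $L$-Lipschitz for $M_w$.*

*(ii) $M_w$ is a metric on $\mathcal M_d$, and for all $P,Q\in\mathcal M_d$,*
$$
M_w(P,Q)=\max\bigl\{f(z)-f(z'):\ f\in\mathcal G^w_1,\ \Phi(z)=P,\ \Phi(z')=Q\bigr\}. \tag{2}
$$
*If a metric $M'$ on $\mathcal M_d$ makes every member of $\mathcal G^w_1$ a 1-Lipschitz function of the lift, then $M'\ge M_w$. If the 1-Lipschitz functions of $M'$, composed with $\Phi$, are exactly $\mathcal G^w_1$, then $M'=M_w$. In particular, no other metric represents the classes $\mathcal G^w_L$.*

The proof uses one auxiliary quantity, the cost of pairing each coordinate with itself:
$$
H(z,z'):=\sum_{i=1}^d\varrho\bigl((x_i,u_i),(y_i,v_i)\bigr)
=\sum_{i=1}^d\min(u_i,v_i)\,\rho(x_i,y_i)+R\,\|u-v\|_1 . \tag{3}
$$
The matching distance is the minimum of $H$ over relabelings (Lemma A.1). Axioms (V) and (W) together say that the increments of $f$ are at most $LH$ (Lemma A.2). With (A), these two facts give part (i). Finally, the distance to a fixed lift is a member of the class (Lemma A.3), and this gives part (ii). The details are in Appendices A.1 and A.2.

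The argument uses neither topology nor the structure of the simplex, so it proves slightly more.

**Corollary 3.3 (The hypotheses used).** *Let $(\mathcal V,\rho)$ be any nonempty metric space, and let $R>0$ satisfy $\rho\le2R$. Replace $\Delta_d$ by any nonempty set $\Lambda$ on which the permutations of $[d]$ act, and let $w:\Lambda\to[0,\infty)^d$ be any equivariant map. Then Theorem 3.2 holds as stated. In particular, $\varrho$ is a metric on the cone.*

The bound $\rho\le 2R$ cannot be dropped (Remark A.4).

## 4 Conclusions and Future Work

The representation theorem comes down to one statement: the matching cost to a fixed configuration is the largest member of $\mathcal G^w_1$ that vanishes there. Both the membership and the maximality can be read from the formula (3), so the geometry of the cone and of its matchings need not be developed first.

We leave one question. Our induction, like the path of KM, visits configurations that mix the values of its two endpoints. If the axioms are assumed only on a region, such as the ordered states of a flock, these mixtures may fall outside it. It would be useful to know on which regions the axioms still give the Lipschitz bound for $M_w$, and with what constant.

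## References

P. Bubenik and A. Elchesen. Universality of persistence diagrams and the bottleneck and Wasserstein distances. *Computational Geometry*, 2022. arXiv:1912.02563.

L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard. Unbalanced optimal transport: dynamic and Kantorovich formulations. *Journal of Functional Analysis*, 274, 2018.

M. Kozdoba and S. Mannor. Learning graded sparse mechanisms: a representation theorem and certified generalization. arXiv:2610.16537, 2026.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

R. Müller, D. Schuhmacher and J. Mateu. Metrics and barycenters for point pattern data. *Statistics and Computing*, 30, 2020. Statement numbers refer to arXiv:1909.07266.

A. Sannai, M. Imaizumi and M. Kawano. Improved generalization bounds of group invariant / equivariant deep networks via quotient feature spaces. In *Uncertainty in Artificial Intelligence*, 2021. arXiv:1910.06552.

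T. Vicsek, A. Czirók, E. Ben-Jacob, I. Cohen and O. Shochet. Novel type of phase transition in a system of self-driven particles. *Physical Review Letters*, 75:1226–1229, 1995.

Y. Xia, Á. F. García-Fernández, J. Karlsson, K.-C. Chang, T. Yuan and L. Svensson. Probabilistic GOSPA: a metric for performance evaluation of multi-object filters with uncertainties. arXiv:2412.11482, 2024.

## Appendix A. Proofs for Section 3

### A.1 Three lemmas

**Lemma A.1 (Matchings and permutations).** *For all $z,z'\in\mathcal C$,*
$$
M_w\bigl(\Phi(z),\Phi(z')\bigr)=\min_\sigma H(z,\sigma z').
$$

*Proof.* Since $|s-t|=s+t-2\min(s,t)$,
$$
\varrho\bigl((x_i,u_i),(y_j,v_j)\bigr)=Ru_i+Rv_j-g_{ij},
\qquad g_{ij}:=\min(u_i,v_j)\bigl(2R-\rho(x_i,y_j)\bigr)\ge0 .
$$
Hence both sides of the claim are minima of
$$
R\|u\|_1+R\|v\|_1-\sum_{(i,j)\in m}g_{ij}.
$$
On the left, $m$ ranges over the one-to-one sets of pairs in $\operatorname{supp}u\times\operatorname{supp}v$. On the right, by the equivariance of $w$, it ranges over the graphs $\{(i,\sigma^{-1}(i)):i\in[d]\}$ of permutations. A set of the first kind extends to one of the second, at no greater cost because $g\ge0$. A set of the second kind restricts to one of the first, at equal cost because $g$ vanishes outside $\operatorname{supp}u\times\operatorname{supp}v$. ∎

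**Lemma A.2 (Two axioms as one inequality).** *A mechanism $f$ satisfies (V) and (W) if and only if*
$$
|f(z)-f(z')|\le L\,H(z,z')\qquad\text{for all } z,z'\in\mathcal C. \tag{4}
$$

*Proof.* By (3), axiom (V) is the case of (4) in which $\mu=\nu$ and only one value changes, and (W) is the case $x=y$.

Conversely, assume (V) and (W), and induct on the number of coordinates with $x_i\ne y_i$. If there are none, (4) is (W). Otherwise choose such an $i$. As (4) is symmetric in $z$ and $z'$, we may assume $u_i\le v_i$. Let $\tilde z$ be $z$ with $x_i$ replaced by $y_i$. This removes one disagreement, and removes from (3) exactly the term $u_i\rho(x_i,y_i)$. By (V) and the induction hypothesis,
$$
|f(z)-f(z')|\le L\,u_i\,\rho(x_i,y_i)+L\,H(\tilde z,z')=L\,H(z,z'). \qquad ∎
$$

**Lemma A.3 (The distance is a member).** *For every $Q\in\mathcal M_d$, the mechanism $f_Q(z):=M_w(\Phi(z),Q)$ belongs to $\mathcal G^w_1$.*

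*Proof.* Fix $(b,t)$ in (1). As a function of $a$, the cost is Lipschitz with constant $\min(s,t)\le s$. As a function of $s$, it is continuous and piecewise affine, with slope $\rho(a,b)-R$ for $s<t$ and slope $R$ for $s>t$. Both slopes lie in $[-R,R]$.

Apply this to the summands of (3), for any fixed $z'$. The first bound gives (V) for $H(\cdot,z')$, and the second, summed over $i$, gives (W), both with $L=1$. By Lemma A.1, $f_Q$ is a minimum of finitely many such functions. It inherits (V) and (W), because $|\min_k\alpha_k-\min_k\beta_k|\le\max_k|\alpha_k-\beta_k|$. It satisfies (A) because $\Phi(\sigma z)=\Phi(z)$. ∎

### A.2 Proof of Theorem 3.2

*Part (i).* Let $f\in\mathcal G^w_L$. By (A), Lemma A.2 and Lemma A.1, in this order,
$$
|f(z)-f(z')|=\min_\sigma|f(z)-f(\sigma z')|
\le L\min_\sigma H(z,\sigma z')
=L\,M_w\bigl(\Phi(z),\Phi(z')\bigr). \tag{5}
$$
The right side is zero when the lifts agree. So $F(\Phi(z)):=f(z)$ is well defined, and (5) says that it is $L$-Lipschitz.

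Conversely, let $f=F\circ\Phi$ with $F$ $L$-Lipschitz. Then (A) holds by the invariance of $\Phi$. Lemma A.1 gives $M_w(\Phi(z),\Phi(z'))\le H(z,z')$, so (4) holds, and with it (V) and (W).

*Part (ii).* By (5), no difference in (2) exceeds $M_w(P,Q)$. The member $f_Q$ of Lemma A.3 attains this value, which proves (2). Applying (5) to $f_Q$, at configurations with lifts $P$ and $S$, gives
$$
M_w(P,Q)-M_w(S,Q)\le M_w(P,S),
$$
which is the triangle inequality. Since $R>0$ and all atoms have positive height, a matching of cost zero leaves no atom unpaired and pairs only equal atoms. So $M_w(P,Q)=0$ forces $P=Q$, and $M_w$ is a metric.

Suppose that $M'$ makes every member of $\mathcal G^w_1$ a 1-Lipschitz function of the lift. Testing on $f_Q$ gives $M_w(P,Q)\le M'(P,Q)$. Suppose in addition that every 1-Lipschitz function of $M'$, composed with $\Phi$, is a member. Then $M'(\Phi(\cdot),Q)\in\mathcal G^w_1$, and (5) applied to it gives $M'(P,Q)\le M_w(P,Q)$. ∎

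### A.3 The hypotheses

*Proof of Corollary 3.3.* Appendices A.1 and A.2 use only that $\rho$ is a metric bounded by $2R$, that $R>0$, and that $w$ is nonnegative and equivariant. They therefore apply without change.

For the last claim, take $d=1$, $\Lambda=[0,1]$ and $w$ the identity. Then $\mathcal M_1$ is the cone, with the empty multiset as its apex. Lemma A.1 gives $M_w=\varrho$, which is a metric by part (ii). ∎

**Remark A.4 (The diameter bound is needed).** Suppose that $\rho(a,b)>2R$ for two values $a,b$, and take $d=1$ with the height fixed at $1$. The function $\rho(\cdot,b)$ satisfies all three axioms with $L=1$, and its values at $a$ and $b$ differ by more than $2R$. The empty matching between the two lifts costs only $2R$, so part (i) fails.
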